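\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ext}[1]{\Phi^{#1}_{\mathrm{ext}}}
\newcommand{\Prop}{\Phi_{\mathrm{prop}}}
\newcommand{\dom}{\mathit{def}}

\title{Interval Satisfiability by Forward Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Interval Satisfiability theorem of Ratschan, Nugraha, Janota and Dan\v{c}o gives conditions under which satisfiability of $F\wedge\forall x.\,Q$ follows from a check on a finite interval. It concerns linear integer arithmetic with unary, non-nested uninterpreted function symbols, each used in $Q$ with a single non-zero coefficient of $x$. The original proof builds a certificate and turns it into a model by transfinite induction. We give a direct proof: one affine formula assigns a level to every function cell, the instances of $Q$ become a triangular system, and forward substitution solves it. The certificate and relative completeness of the associated algorithm follow in a few lines each. As the original proofs do implicitly, we require that propagated terms denoting the same cell receive the same value and, for completeness, that the propagation conditions hold in a model of the input. We show that neither requirement can be dropped.
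\end{abstract}

\section{Introduction}

Universal quantifiers over uninterpreted functions make it hard for an SMT solver to answer ``satisfiable''. A formula such as $f(0)=1\wedge\forall x.\,f(x+2)=f(x+1)+f(x)$ plainly has models, but none that a finite table describes. Ratschan, Nugraha, Janota and Dan\v{c}o~\cite{RNJD} handle such formulas by checking the instances in a finite interval, together with conditions that let values propagate outward. Their Interval Satisfiability theorem~\cite[Theorem~2]{RNJD} states that this check is sound.

Their proof has two layers. The first builds a certificate from a partial interpretation, a well-order of type $\omega+\omega$, and a family of propagated cells. It shows by separate arguments that these cells avoid the ground part, the instances in the interval, and the earlier instances. The second layer converts certificates into models, by induction along the well-order and by merging the resulting partial interpretations.

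In this paper, we show that satisfiability needs neither layer. Give each function cell a \emph{level}: up to sign, the value of $x$ at which the propagated term would point to it. The hypotheses then say that each instance can be solved for the cells of its top level, and that the ground part lies below all the levels still to be solved. For the one-variable fragment and the conditions of Section~\ref{sec:problem}, we
\begin{itemize}
\item prove satisfiability from one identity for levels and ordinary induction,
\item read off the certificate that the theorem also asserts, and
\item determine exactly when the algorithm of~\cite{RNJD} answers \textsc{Sat}, which gives relative completeness without computing interval bounds.
\end{itemize}
No result of~\cite{RNJD} is used. Taken literally, its displayed definitions make both the interval theorem and relative completeness false. We prove the statements with the two corrections that its own proofs rely on. These are specified in Section~\ref{sec:problem}, and the counterexamples are in the appendix.

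\section{Related Work}

Our argument draws on inductive certificates and on two older ways of building infinite objects step by step.

\paragraph{Satisfiability certificates.}
The fragment, the conditions, the algorithm, and the idea of propagating values through extremal terms are due to~\cite{RNJD}. A revised version~\cite{DJNR} allows several variables and replaces the interval by a user-supplied well-order and a decomposition into regions. It updates total interpretations, as we do. Its soundness argument still passes through certificates, and then through a recursive evaluation function that is shown to terminate and to define a model. We do not treat its more general encoding, and we know of no other proof of the interval theorem. Both versions map a propagated cell to the instance that assigns it. Our level is a closed form of this map, extended to \emph{all} cells. The extension is what turns the disjointness arguments into comparisons of numbers.

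\paragraph{Level mappings.}
Forward substitution is classical. Constructing a model along a numerical grading of ground atoms is standard in logic programming, for example for the acyclic programs of Apt and Bezem~\cite{AB}, from which we borrow the word ``level''.

\paragraph{Symbolic dynamics.}
Salo~\cite{Salo} studies local rules over finite alphabets in which a corner cell can always be filled in, and extends legal patterns of convex shape to global configurations. The interval theorem is a similar extension principle in one dimension, with integer values and an additional ground formula.

\section{Notation and Terminology}

All formulas are interpreted over the standard integers. We write $t[z]$ and $Q[z]$ for the result of substituting the integer $z$ for $x$ in a term $t$ or a formula $Q$. Signs $s\in\{+,-\}$ are identified with $\pm1$. An \emph{interval} is a finite non-empty set $B=[b_-,b_+]\subseteq\mathbb{Z}$.

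A \emph{cell} is an expression $f(n)$, where $f$ is a unary uninterpreted symbol and $n\in\mathbb{Z}$. An interpretation assigns integers to the uninterpreted constants and to the cells. Function applications will never be nested. Hence, once the constants are fixed, a ground term $f(a)$ \emph{reads} a definite cell, namely $f(n)$ with $n$ the value of $a$. The truth of a ground formula then depends only on the cells that its terms read.

\section{Problem Statement}\label{sec:problem}

The \emph{fragment} consists of the formulas
\[
\phi \;=\; F\wedge\forall x.\,Q
\]
of linear integer arithmetic with uninterpreted constants and unary uninterpreted function symbols such that
\begin{itemize}
\item $F$ and $Q$ are quantifier-free, $F$ is ground, and $x$ is the only variable of $Q$,
\item applications of uninterpreted function symbols are not nested, and
\item every argument of $f$ in $Q$ has the form $c_fx+d$, where the integer $c_f\neq0$ depends only on $f$, and $d$ is ground and may contain uninterpreted constants.
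\end{itemize}
The requirement $c_f\ne 0$ is implicit in~\cite{RNJD}, where $c_f$ has a sign and occurs as a divisor.

Let $F_B:=F\wedge\bigwedge_{z\in B}Q[z]$, and let $\cT$ be the set of terms $f(t)$ in $Q$. We write $m<^s_f n$ for $sm/c_f<sn/c_f$. This is $m<n$ or $m>n$, according to the sign of $sc_f$.

\begin{definition}[Interval Extension Formulas]\label{def:cond}
Let $s$ be a sign, $B$ an interval, and $\cS\subseteq\cT$ a set of terms, called \emph{pivots}. The formula $\Psi^s(B,\cS)$ is the conjunction of the following conditions.
\begin{itemize}
\item \textbf{Extremal condition} $\Ext{s}(\cS)$: for all $f(t)\in\cS$ and $f(t')\in\cT$, we have $t'[0]=t[0]$ if $f(t')\in\cS$, and $t'[0]<^s_f t[0]$ otherwise.
\item \textbf{Propagability condition} $\Prop(\cS)$: $\forall x\,\forall\bar u\,\exists\bar v.\,Q'$, where $Q'$ is $Q$ with each non-pivot $f(t)$ replaced by a variable $u_{f(t)}$, and each pivot $f(t)$ by a variable $v_f$.
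\item \textbf{Clash condition}: $a<^s_f t[b_s]$ for all $f(t)\in\cS$ and all terms $f(a)$ in $F$.
\end{itemize}
An interpretation satisfies the \emph{ReqPivot condition} if, for some $\cS,\cS'\subseteq\cT$, it satisfies $\Ext{+}(\cS)\wedge\Prop(\cS)\wedge\Ext{-}(\cS')\wedge\Prop(\cS')$.
\end{definition}

These conditions contain no unary uninterpreted symbols, so their truth depends only on the constants. They are those of~\cite[Definitions~6 and~7]{RNJD}, up to two points.
\begin{enumerate}
\item Pivots with the same symbol $f$ share the variable $v_f$. The formula displayed in~\cite{RNJD} has one variable per pivot, although the proof there writes their values into a single cell. The two versions coincide when each symbol has at most one pivot. The revision~\cite{DJNR} enforces the sharing by congruence constraints.
\item The ReqPivot condition is a property of an interpretation. The definition in~\cite{RNJD} only asks that its four formulas be satisfiable, but the completeness proof there uses them in a model of $\phi$. This point matters only in Section~\ref{sec:alg}.
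\end{enumerate}

\begin{theorem}[Interval Satisfiability]\label{thm:main}
Let $\phi$ be in the fragment, let $B$ be an interval, and let $J$ be a model of
\[
\Theta(B)\;:=\;F_B\;\wedge\bigvee_{\cS\subseteq\cT}\Psi^+(B,\cS)\;\wedge\bigvee_{\cS'\subseteq\cT}\Psi^-(B,\cS'),
\]
with $\Psi^{\pm}$ as in Definition~\ref{def:cond}. Then
\begin{enumerate}
\item[(i)] $\phi$ has a model that agrees with $J$ on the constants, and
\item[(ii)] $F_B\wedge\forall x.\,(x\notin B\Rightarrow Q)$ has a satisfiability certificate (Definition~\ref{def:cert}).
\end{enumerate}
\end{theorem}

\section{Forward Substitution}\label{sec:proof}

This section contains the whole proof of part~(i). Fix a sign $s$, a set $\cS$ of pivots, and values of the constants that satisfy $\Ext{s}(\cS)$.

\begin{definition}[Level]
The \emph{level} of the cell $f(n)$ is the rational number
\[
\ell(f(n)):=s\,\frac{n-t[0]}{c_f}
\]
if $f$ has a pivot $f(t)$, and $-\infty$ if it has none.
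\end{definition}
By the extremal condition, the choice of the pivot does not matter.

\begin{example}
Consider $f(0)=1\wedge\forall x.\,f(2x+3)=2f(2x+1)+f(2x)+x$. For $s=+$ and the pivot $f(2x+3)$, the cell $f(n)$ has level $(n-3)/2$. The instance $Q[z]$ reads the levels $z$, $z-1$ and $z-\frac32$, and it can be solved for the cell of level~$z$. For $s=-$ and the pivot $f(2x)$, the cell $f(n)$ has level $-n/2$, and the top level of $Q[z]$ is $-z$.
\end{example}

\begin{property}[Triangular Form]\label{prop:tri}
For every integer $z$ and every interval $B$:
\begin{enumerate}
\item[(a)] In $Q[z]$, the pivots read exactly the cells of level $sz$, and the non-pivots read cells of lower level.
\item[(b)] The clash condition holds iff $F$ reads only cells of level less than $sb_s$.
\item[(c)] If $\Prop(\cS)$ holds, then every interpretation with the fixed constants can be made to satisfy $Q[z]$ by changing only cells of level $sz$.
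\end{enumerate}
\end{property}

\begin{proof}
Cells of level $-\infty$ meet all the upper bounds, so consider a symbol $f$ with a pivot $f(t)$. Since $t[z]=t[0]+c_fz$,
\[
\ell(f(n))-sz\;=\;s\,\frac{n-t[z]}{c_f}.
\]
Thus $f(n)$ has level $sz$ iff $n=t[z]$, and lower level iff $n<^s_f t[z]$. For $f(t')\in\cT$ we have $t'[z]-t[z]=t'[0]-t[0]$, so (a) is the extremal condition. Taking $z=b_s$ gives~(b).

For (c), apply $\Prop(\cS)$ with $x=z$ and with $\bar u$ the current values of the non-pivots in $Q[z]$. Write each resulting $v_f$ into the unique cell of $f$ of level $sz$. By (a), the pivots now have the values $\bar v$ and the non-pivots still have the values $\bar u$. So $Q[z]$ holds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Choose $\cS,\cS'$ with $J\models\Psi^+(B,\cS)\wedge\Psi^-(B,\cS')$. Starting from $J$, perform the following \emph{sweep} with $s=+$ and the pivots $\cS$:
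\begin{quote}
for $z=b_s+s,\ b_s+2s,\ \dots$ in turn, use (c) to make $Q[z]$ true by changing cells of level $sz$.
\end{quote}
Each cell has one level and so changes at most once. Hence the sweep defines an interpretation. By (a), each treated instance stays true, because later steps change only higher levels. By (a) and (b), $F$ and the untreated instances read no level above $sb_s$, so they keep their truth values.

The result therefore satisfies $F$ and all $Q[z]$ with $z\geq b_-$. Its constants are those of $J$, so it also satisfies $\Psi^-(B,\cS')$. A second sweep, with $s=-$ and the pivots $\cS'$, makes $Q[z]$ true for all $z<b_-$ and preserves $F$ and the other instances. This is a model of $\phi$.\qed
\end{proof}

\section{Satisfiability Certificates}\label{sec:cert}

We now turn to part~(ii). The certificates of~\cite[Definition~5]{RNJD} apply to formulas $F\wedge\forall\bar x.\,Q$ with $F,Q$ quantifier-free and no nested applications. The number of variables and the arities are arbitrary, and the integers may be replaced by another fixed countable domain, whose elements have names, and a fixed codomain. Cells then have the form $f(n_1,\dots,n_k)$, and $z$ ranges over tuples of values for $\bar x$. A partial assignment of values to constants and cells \emph{forces} a formula if all interpretations extending it satisfy the formula.

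\begin{definition}[Satisfiability Certificate]\label{def:cert}
A \emph{satisfiability certificate} for such a formula consists of
\begin{itemize}
\item a finite partial assignment $I$, with domain $\dom(I)$, that forces $F$ and determines all arguments of uninterpreted symbols in each $Q[z]$, and hence the set $\Gamma_z$ of cells that $Q[z]$ reads,
\item a well-order $\prec$ on the tuples $z$,
\item for each $z$, a set $X_z\subseteq\Gamma_z$ disjoint from $\dom(I)$ and from all $\Gamma_y$ with $y\prec z$, and
\item for each $z$, a \emph{propagator}, which guarantees that every extension of $I$ to $\dom(I)\cup(\Gamma_z\setminus X_z)$ can be extended to $X_z$ so as to force $Q[z]$.
\end{itemize}
\end{definition}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Let $I$ be the restriction of $J$ to the constants of $\phi$ and the cells read by $F_B$. It forces $F_B$ and determines all arguments. Order $\mathbb{Z}$ by distance from $B$, breaking ties arbitrarily. For $z\in B$, the guarded instance is trivially true, and we put $X_z=\emptyset$.

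For $z\notin B$, take the sign $s$ with $sz>sb_s$ and the levels used in the sweep for $s$. Let $X_z$ consist of the cells of level $sz$. Then $X_z\subseteq\Gamma_z$ by (a), and (c) is the propagator. Every $y\prec z$, and in particular every $y\in B$, satisfies $sy<sz$. By (a) and (b), all cells of $\Gamma_y$ and all cells read by $F_B$ thus have level less than $sz$, and so lie outside $X_z$.\qed
\end{proof}

We have not needed the general soundness of certificates~\cite[Theorem~1]{RNJD}. We include it so that all four theorems of~\cite{RNJD} are proved here. The proof is the original induction, carried out on one growing assignment so that nothing has to be merged.

\begin{theorem}\label{thm:cert}
If a formula has a certificate in the sense of Definition~\ref{def:cert}, then it has a model.
\end{theorem}

\begin{proof}
Extend $I$ by recursion along $\prec$, never changing an assigned value. On reaching $z$, only the elements of $\dom(I)\cup\bigcup_{y\prec z}\Gamma_y$ have values, so no cell of $X_z$ has one. Give arbitrary values to the unassigned cells of $\Gamma_z\setminus X_z$, and let the propagator assign $X_z$. The final assignment forces $F$ and every $Q[z]$, so any total extension of it is a model.\qed
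\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the procedure of~\cite{RNJD}. Its tests are decidable: function applications occur only in the ground formula $F_B$, and replacing them by fresh constants subject to congruence constraints leaves a formula of Presburger arithmetic.

\begin{algorithm}
\caption{Search for an interval}\label{alg}
\begin{algorithmic}[1]
\For{$N=0,1,2,\dots$}
  \If{$F_{[-N,N]}$ is unsatisfiable} \Return \textsc{Unsat} \EndIf
  \If{$\Theta([-N,N])$ is satisfiable} \Return \textsc{Sat} \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The next theorem contains correctness of both answers, relative completeness~\cite[Theorem~3]{RNJD}, and termination on finitely unsatisfiable inputs~\cite[Theorem~4]{RNJD}.

\begin{theorem}[Soundness and Relative Completeness]\label{thm:alg}
Let $\phi$ be in the fragment. With the conditions of Definition~\ref{def:cond}, Algorithm~\ref{alg} returns
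\begin{enumerate}
\item[(i)] \textsc{Sat} iff some model of $\phi$ satisfies the ReqPivot condition, and
\item[(ii)] \textsc{Unsat} iff $F\wedge\bigwedge_{z\in Z}Q[z]$ is unsatisfiable for some finite $Z\subseteq\mathbb{Z}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A model of $\Theta(B)$ satisfies the ReqPivot condition. So does the model of $\phi$ given by Theorem~\ref{thm:main}(i), since it has the same constants. Conversely, let $J\models\phi$ satisfy the condition. Then $J$ satisfies every $F_B$, so \textsc{Unsat} is never returned. The formula $F$ reads finitely many cells. For large $N$, their levels for both signs are therefore less than $N$. By Property~\ref{prop:tri}(b), both clash conditions then hold for $[-N,N]$, and $J\models\Theta([-N,N])$.

(ii) The answer \textsc{Unsat} exhibits such a $Z$. Conversely, given $Z$, the formula $\phi$ has no model, so \textsc{Sat} is never returned by (i). The first test succeeds at the latest when $Z\subseteq[-N,N]$.\qed
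\end{proof}

\section{Conclusion}

For the fragment and conditions of Section~\ref{sec:problem}, the extremal and clash conditions are bounds on the levels of cells, and propagability allows each instance to be solved for its top level. The model, the certificate and relative completeness all follow from this description. The closed form for levels uses the single variable and the common coefficient of each symbol. We make no claim that it extends to the arbitrary well-orders of~\cite{DJNR}.

\appendix
\section{Appendix}

The following examples show that both corrections of Section~\ref{sec:problem} are needed.

\subsection*{One variable per pivot is unsound}

Consider
\[
c=0\;\wedge\;\forall x.\,\bigl(x=0\vee f(x+c)\neq f(x)\bigr),
\]
and take $B=\{0\}$ and $\cS=\cS'=\{f(x+c),f(x)\}$. With $c=0$, the formula $F_B$ and both extremal conditions hold, and the clash conditions are empty. With one variable per pivot, propagability would read $\forall x\,\exists v_1,v_2.\,(x=0\vee v_1\neq v_2)$, which is true. So $\Theta(B)$ would be satisfiable. The input is not, as the instance $x=1$ shows.

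\subsection*{The ReqPivot condition must hold in a model of the input}

Consider
\[
c=0\;\wedge\;\forall x.\,\bigl(c\neq0\vee 2f(x+1)=f(x)\bigr).
\]
This formula is satisfied by $c=0$ and the zero function. The four formulas of the ReqPivot condition are satisfiable as well, with $\cS=\cS'=\emptyset$ and $c=1$. However, every model of $F$ has $c=0$. The condition $\Ext{+}(\cS)$ allows only $\cS=\emptyset$ and $\cS=\{f(x+1)\}$, and for $c=0$ propagability fails in both cases at $u_{f(x)}=1$. Hence no $\Theta(B)$ is satisfiable, while every $F_B$ is, and the algorithm runs forever. Both choices of $\cS$ have at most one pivot, so this example is independent of the first correction.

\end{document}
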